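\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Estimation for Finite Sets of Linear Systems via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjellqvist and Rantzer showed that when a linear system is only known to lie in a finite set, the worst-case cost of an output prediction can be read off a bank of Kalman filters. They assume positive definite weights and a gain level whose square strictly dominates each filter's final output error covariance. We give a short, self-contained proof under the same assumptions. The prediction error is treated as one more innovation of an ordinary Kalman filter. The formula then becomes a telescoping sum of Bessel inequalities, and their equality case gives the worst disturbance.
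\end{abstract}

\section{INTRODUCTION}
\subsection{Problem Statement}
This article gives a short proof of the main theorem of Kjellqvist and Rantzer~\cite[Theorem~1]{KR}, which concerns the systems
\begin{equation}
\label{eq:dynamics}
\begin{aligned}
x_{t+1} &= F_ix_t + G_iu_t + w_t,\\
y_t &= H_ix_t + v_t, \qquad 0\le t\le N-1.
\end{aligned}
\end{equation}
The inputs $u_t\in\R^p$ and outputs $y_t\in\R^m$ have been recorded and stay fixed throughout. The index $i\in\{1,\dots,M\}$, the states $x_t\in\R^n$ and the disturbances $w_t\in\R^n$, $v_t\in\R^m$ are unknown. We call a trajectory $(x,w,v)$ \emph{compatible} with model $i$ if it satisfies \eqref{eq:dynamics}. Given a nominal initial state $\hat x_0$ and positive definite weights $P_0,Q,R$, its energy is
\begin{equation}
\label{eq:energy}
E = |x_0-\hat x_0|^2_{P_0^{-1}} + \sum_{t=0}^{N-1}\Big(|w_t|^2_{Q^{-1}}+|v_t|^2_{R^{-1}}\Big).
\end{equation}
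At gain level $\gamma_N>0$, the worst-case cost of a prediction $\hat y_N\in\R^m$ is
\begin{equation}
\label{eq:cost}
J_N(\hat y_N) = \max_i\ \sup_{(x,w,v)}\Big\{|\hat y_N-H_ix_N|^2-\gamma_N^2E\Big\},
\end{equation}
where the supremum runs over the trajectories compatible with model $i$. Thus $J_N(\hat y_N)\le0$ means that no explanation of the data has a squared prediction error above $\gamma_N^2E$. The task is to evaluate $J_N$.

\subsection{Background}
For a single model, minimax properties of the Kalman filter were established by Mintz~\cite{Mintz}, Krener~\cite{Krener} and Ba\c{s}ar~\cite{Basar}. Its interpretation through the least energy that explains the data is also well known~\cite{Cox,BR,Willems,BLF}. Among recent accounts, \cite{CPW} derives the filter from the Gauss--Markov theorem and two matrix inversion identities, and \cite{Bamieh} derives its continuous-time version from linear quadratic control.

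The proof in \cite{KR} has two stages. First, forward dynamic programming gives the least energy needed to arrive at a prescribed $x_N$. The answer comes out in information form, and four uses of the matrix inversion lemma turn it into the Kalman recursions. A second lemma then maximizes a difference of quadratic forms in $x_N$, which takes a concavity condition and more inversion identities. This is the only written proof that we know of, and it is reused for state prediction in \cite[Proposition~2]{K}.

Another route is offered by the Krein space theory of Hassibi, Sayed and Kailath~\cite{HSK}, in which an estimate is appended to the data as a measurement with negative weight. That route rests on three results: the link between stationary points and indefinite projections, the Krein space Kalman filter, and an inertia test showing that the stationary point is an extremum.

\subsection{Contribution}
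We prove the full theorem from one inequality, whose proof is the expansion of a square. No value function, stationarity condition, inversion lemma, or concavity or inertia test is needed, and no result from the literature is invoked.

The main point is how to read the hypothesis $H_iP_{N,i}H_i^\top\prec\gamma_N^2I$, where $P_{N,i}$ is the Riccati matrix of the $i$th filter. It says that $\gamma_N^2I-H_iP_{N,i}H_i^\top$ is a valid noise weight for one more measurement. We let the noise of that measurement be the known gap between the Kalman prediction and $\hat y_N$. Its innovation is then the prediction error, with weight exactly $\gamma_N^2I$. The theorem reduces to the fact that innovations carry no more energy than the disturbances that cause them, together with the case of equality.

The ingredients are classical. Identity \eqref{eq:gram} below underlies square-root filtering~\cite{MK} and time-varying inner--outer factorization~\cite{DV}, and its upper left block is Joseph's form of the Riccati recursion. Filtering is posed as a constrained minimum-norm problem in~\cite{Paige}. Verifying a given filter through an energy balance is Willems' method~\cite{Willems}. The extra measurement is adapted from \cite{HSK}, and we make its weight positive by exchanging an input and an output, a device familiar from scattering theory~\cite{Kimura}. Our contribution is the proof that results from combining them.

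\subsection{Outline}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:minimax} states and proves the theorem and relates the argument to the earlier routes. Section~\ref{sec:stationary} covers stationary filters, Section~\ref{sec:example} works out a small case by hand, and Section~\ref{sec:conclusions} concludes. The one supporting lemma is proved in the Appendix.

\section{NOTATION}
\label{sec:notation}
All matrices are real. For symmetric $X$ and $Y$, both $X\succ Y$ and $Y\prec X$ mean that $X-Y$ is positive definite. We abbreviate $z^\top Xz$ by $|z|_X^2$ and $z^\top z$ by $|z|^2$. Stacking the vectors $a$ and $b$ gives the column $(a;b)$, and $\diag(X,Y)$ is block diagonal.

\section{MINIMAX FILTERING BY BESSEL'S INEQUALITY}
\label{sec:minimax}
Our only tool is Bessel's inequality in matrix form, Lemma~\ref{lemma:bessel}: if $W\succ0$ and $A$ has full row rank, then
\begin{equation}
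\label{eq:bessel}
|Az|^2_{(AWA^\top)^{-1}}\le|z|^2_{W^{-1}},
\end{equation}
with equality exactly when $z$ is in the range of $WA^\top$. We apply it once for each of the times $0,\dots,N$.

\begin{theorem}[Kjellqvist and Rantzer]
\label{thm:main}
Let $F_i\in\R^{n\times n}$, $G_i\in\R^{n\times p}$ and $H_i\in\R^{m\times n}$ for $i=1,\dots,M$, and let $P_0,Q,R\succ0$. Starting from $P_{0,i}=P_0$, $\breve x_{0,i}=\hat x_0$ and $c_{0,i}=0$, run the Kalman filters\footnote{In \cite{KR} the initial value of the filters is printed as $x_0$. The nominal state $\hat x_0$ is meant, since $x_0$ is a maximization variable.}
\begin{align*}
S_{t,i} &= R+H_iP_{t,i}H_i^\top, &
\varepsilon_{t,i} &= y_t-H_i\breve x_{t,i},\\
K_{t,i} &= F_iP_{t,i}H_i^\top S_{t,i}^{-1}, &
\breve x_{t+1,i} &= F_i\breve x_{t,i}+G_iu_t+K_{t,i}\varepsilon_{t,i},\\
P_{t+1,i} &= Q+F_iP_{t,i}F_i^\top-K_{t,i}S_{t,i}K_{t,i}^\top, &
c_{t+1,i} &= c_{t,i}+|\varepsilon_{t,i}|^2_{S_{t,i}^{-1}}.
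\end{align*}
If $H_iP_{N,i}H_i^\top\prec\gamma_N^2I$ for every $i$, then for all $\hat y_N\in\R^m$,
\begin{equation}
\label{eq:main}
J_N(\hat y_N)=\max_i\Big\{|\hat y_N-H_i\breve x_{N,i}|^2_{(I-\gamma_N^{-2}H_iP_{N,i}H_i^\top)^{-1}}-\gamma_N^2c_{N,i}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a model, drop its index, and put $e_t=x_t-\breve x_t$. Note that $\breve x_t$ and the innovations $\varepsilon_t$ are fixed by the data.

\emph{Times $t<N$.} The equations \eqref{eq:dynamics} say that $e_{t+1}=Fe_t+w_t-K_t\varepsilon_t$ and $\varepsilon_t=He_t+v_t$. Equivalently,
\begin{equation}
\label{eq:error}
(e_{t+1};\varepsilon_t)=A_t\,(e_t;w_t;v_t),\qquad
A_t=\begin{bmatrix}F-K_tH& I&-K_t\\ H&0&I\end{bmatrix}.
\end{equation}
Let $W_t=\diag(P_t,Q,R)$. Then
\begin{equation}
\label{eq:gram}
A_tW_tA_t^\top=\diag(P_{t+1},S_t).
\end{equation}
Indeed, the lower right block is $S_t$ by definition, the upper right block is $FP_tH^\top-K_tS_t=0$, and so the upper left block is
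\[
Q+FP_tF^\top-K_tHP_tF^\top-FP_tH^\top K_t^\top+K_tS_tK_t^\top=P_{t+1}.
\]
The two identity blocks give $A_t$ full row rank, so \eqref{eq:gram} shows inductively that every $P_t$ is positive definite. Now \eqref{eq:bessel} gives
\begin{equation}
\label{eq:step}
|e_{t+1}|^2_{P_{t+1}^{-1}}+|\varepsilon_t|^2_{S_t^{-1}}
\le|e_t|^2_{P_t^{-1}}+|w_t|^2_{Q^{-1}}+|v_t|^2_{R^{-1}}.
\end{equation}

\emph{Time $N$.} Put $d=H\breve x_N-\hat y_N$ and $D=\gamma_N^2I-HP_NH^\top\succ0$. With $A_N=\begin{bmatrix}H&I\end{bmatrix}$ and $W_N=\diag(P_N,D)$, we have
\[
Hx_N-\hat y_N=A_N\,(e_N;d),\qquad A_NW_NA_N^\top=\gamma_N^2I,
\]
and \eqref{eq:bessel} gives
\begin{equation}
\label{eq:last}
\gamma_N^{-2}|Hx_N-\hat y_N|^2\le|e_N|^2_{P_N^{-1}}+|d|^2_{D^{-1}}.
\end{equation}

\emph{Summation.} Add \eqref{eq:step} for $t=0,\dots,N-1$ to \eqref{eq:last}. The terms in $e_1,\dots,e_N$ cancel, so every compatible trajectory satisfies
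\begin{equation}
\label{eq:sum}
c_N+\gamma_N^{-2}|Hx_N-\hat y_N|^2\le E+|d|^2_{D^{-1}}.
\end{equation}

\emph{Equality.} Choose $e_N=P_NH^\top D^{-1}d$, so that $(e_N;d)=W_NA_N^\top D^{-1}d$. Then, for $t=N-1,\dots,0$, choose
\begin{equation}
\label{eq:worst}
(e_t;w_t;v_t)=W_tA_t^\top\,(P_{t+1}^{-1}e_{t+1};\,S_t^{-1}\varepsilon_t).
\end{equation}
By \eqref{eq:gram}, these vectors satisfy \eqref{eq:error}, so they define a compatible trajectory with $x_t=\breve x_t+e_t$. At each time $t\le N$, the vector to which \eqref{eq:bessel} was applied lies in the range of $W_tA_t^\top$. Hence \eqref{eq:sum} holds with equality.

The supremum in \eqref{eq:cost} is therefore $\gamma_N^2|d|^2_{D^{-1}}-\gamma_N^2c_N$. Since $\gamma_N^2D^{-1}=(I-\gamma_N^{-2}HP_NH^\top)^{-1}$, maximizing over the models gives \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:varying}
The proof handles one model and one time step at a time. It applies unchanged when the system matrices and the positive definite weights $Q,R$ depend on both $t$ and $i$, and when $P_0\succ0$ and $\hat x_0$ depend on $i$. This covers \cite[Remark~1]{KR}.
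\end{remark}

The estimator of \cite[Corollary~2]{KR} follows at once.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, $J_N$ has a unique minimizer. It is found by solving the following convex program in $(\hat y_N,s)$:
\begin{align*}
\text{minimize}\quad & s\\
\text{subject to}\quad & |\hat y_N-H_i\breve x_{N,i}|^2_{(I-\gamma_N^{-2}H_iP_{N,i}H_i^\top)^{-1}}-\gamma_N^2c_{N,i}\le s\quad\text{for all }i.
\end{align*}
\end{cor}
\begin{proof}
By \eqref{eq:main}, $J_N$ is the maximum of finitely many strictly convex quadratics, so it is strictly convex and coercive. The constraints say that $J_N(\hat y_N)\le s$.
\end{proof}

\subsection{On $c_{N,i}$ and the relation to the earlier routes}
Fix a model again. Summing \eqref{eq:step} alone, and starting \eqref{eq:worst} from an arbitrary $e_N$, shows that the least energy of a compatible trajectory ending at $x_N$ is
\[
c_N+|x_N-\breve x_N|^2_{P_N^{-1}}.
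\]
The first stage of \cite{KR} is thus a by-product. There, $w_t$ and $v_t$ are eliminated, and one has to invert $F^\top Q^{-1}F+H^\top R^{-1}H+P_t^{-1}$. When they are kept as variables, the matrix to invert is \eqref{eq:gram}, whose blocks are already those of the theorem. The second stage is replaced by \eqref{eq:last}, which uses the hypothesis on $\gamma_N$ exactly as stated.

In the Krein space route, the extra measurement has noise $\hat y_N-Hx_N$ of weight $-\gamma_N^2I$ and innovation $-d$ of weight $-D$. In \eqref{eq:last}, noise and innovation have traded places and both weights are positive. This is why a global bound follows without any test on a stationary point.

\section{STATIONARY SOLUTION}
\label{sec:stationary}
The version with constant gains, \cite[Theorem~3]{KR}, needs no further work.

\begin{theorem}
Let $Q,R\succ0$. Suppose that for each $i$ there is a $P_i\succ0$ with $H_iP_iH_i^\top\prec\gamma_N^2I$ and
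\[
P_i=Q+F_iP_iF_i^\top-F_iP_iH_i^\top(R+H_iP_iH_i^\top)^{-1}H_iP_iF_i^\top.
\]
For model $i$, replace $P_0$ by $P_i$ in \eqref{eq:energy}. Then \eqref{eq:main} holds with $P_{t,i}=P_i$ for all $t$, and the minimizer of its right-hand side is the minimax prediction.
\end{theorem}
\begin{proof}
The Riccati recursion started at $P_i$ stays there. Apply Theorem~\ref{thm:main} with Remark~\ref{rem:varying}.
\end{proof}

\section{EXAMPLE}
\label{sec:example}
Take the scalar models of \cite{KR}, namely $F=\pm1$, $G=0$ and $H=Q=R=P_0=1$. Let $N=1$, $\hat x_0=0$, $y_0=2$ and $\gamma_1^2=2$. The filters give
\[
S_0=2,\quad K_0=F/2,\quad P_1=3/2,\quad \breve x_1=F,\quad c_1=2,\quad D=1/2.
\]
Hence $J_1(\hat y_1)=4(|\hat y_1|+1)^2-4$, and the minimax prediction is $\hat y_1=0$, with cost zero.

For this prediction and $F=1$, we get $d=1$ and $e_1=3$, and \eqref{eq:worst} returns $(e_0;w_0;v_0)=(2;2;0)$. Inequality \eqref{eq:step} becomes $6+2=4+4+0$, and \eqref{eq:last} becomes $8=6+2$. The trajectory has $x_0=2$, $x_1=4$ and $E=8$, so its squared prediction error is $16=\gamma_1^2E$.

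\section{CONCLUSIONS}
\label{sec:conclusions}
With positive definite weights and $H_iP_{N,i}H_i^\top\prec\gamma_N^2I$, the formula of Kjellqvist and Rantzer is the sharp energy bound \eqref{eq:sum} for a Kalman filter that processes one extra measurement. Proving it takes one block matrix product and Bessel's inequality. Running the equality cases backward in time produces a worst-case trajectory for each model.

\section*{APPENDIX --- SUPPORTING LEMMA}
\begin{lemma}[Bessel's inequality]
\label{lemma:bessel}
Let $W\succ0$ and let $A$ have full row rank, so that $\Sigma=AWA^\top\succ0$. Then $|Az|^2_{\Sigma^{-1}}\le|z|^2_{W^{-1}}$ for every $z$, with equality if and only if $z$ is in the range of $WA^\top$.
\end{lemma}
\begin{proof}
With $\lambda=\Sigma^{-1}Az$,
\[
0\le|z-WA^\top\lambda|^2_{W^{-1}}
=|z|^2_{W^{-1}}-2\lambda^\top Az+\lambda^\top\Sigma\lambda
=|z|^2_{W^{-1}}-|Az|^2_{\Sigma^{-1}}.
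\]
Equality forces $z=WA^\top\lambda$. Conversely, if $z=WA^\top\mu$, then $\lambda=\mu$ and equality holds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bamieh}
B.~Bamieh.
Least-squares state estimation, LQR and LQ-tracking.
arXiv:2606.12327, 2026.

\bibitem{Basar}
T.~Ba\c{s}ar.
Optimum performance levels for minimax filters, predictors and smoothers.
\emph{Systems \& Control Letters}, 16(5):309--317, 1991.

\bibitem{BR}
D.~P. Bertsekas and I.~B. Rhodes.
Recursive state estimation for a set-membership description of uncertainty.
\emph{IEEE Transactions on Automatic Control}, 16(2):117--128, 1971.

\bibitem{BLF}
D.~Buchstaller, J.~Liu, and M.~French.
The deterministic interpretation of the Kalman filter.
\emph{International Journal of Control}, 94, 2021.
doi:10.1080/00207179.2020.1755895.

\bibitem{CPW}
M.~Chiani, G.~Petris, and M.~Z. Win.
A simple derivation of the Kalman filter.
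arXiv:2609.02332, 2026.

\bibitem{Cox}
H.~Cox.
On the estimation of state variables and parameters for noisy dynamic systems.
\emph{IEEE Transactions on Automatic Control}, 9(1):5--12, 1964.

\bibitem{DV}
P.~Dewilde and A.-J. van der Veen.
\emph{Time-Varying Systems and Computations}.
Kluwer, 1998.

\bibitem{HSK}
B.~Hassibi, A.~H. Sayed, and T.~Kailath.
Linear estimation in Krein spaces. I: Theory; II: Applications.
\emph{IEEE Transactions on Automatic Control}, 41(1):18--49, 1996.

\bibitem{Kimura}
H.~Kimura.
\emph{Chain-Scattering Approach to $H^\infty$ Control}.
Birkh\"auser, 1997.

\bibitem{K}
O.~Kjellqvist.
Minimax performance limits for multiple-model estimation.
arXiv:2312.05159, 2023.

\bibitem{KR}
O.~Kjellqvist and A.~Rantzer.
Minimax adaptive estimation for finite sets of linear systems.
arXiv preprint, March 2021.

\bibitem{Krener}
A.~J. Krener.
Kalman--Bucy and minimax filtering.
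\emph{IEEE Transactions on Automatic Control}, 25(2):291--292, 1980.

\bibitem{Mintz}
M.~Mintz.
A Kalman filter as a minimax estimator.
\emph{Journal of Optimization Theory and Applications}, 9:99--111, 1972.

\bibitem{MK}
M.~Morf and T.~Kailath.
Square-root algorithms for least-squares estimation.
\emph{IEEE Transactions on Automatic Control}, 20(4):487--497, 1975.

\bibitem{Paige}
C.~C. Paige.
Covariance matrix representation in linear filtering.
In \emph{Linear Algebra and Its Role in Systems Theory}, Contemporary Mathematics 47. American Mathematical Society, 1985.

\bibitem{Willems}
J.~C. Willems.
Deterministic least squares filtering.
\emph{Journal of Econometrics}, 118:341--373, 2004.

\end{thebibliography}

\end{document}
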